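\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\regh}{\widehat{\mathrm{Reg}}}
\newcommand{\dfrak}{\mathfrak{d}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Telescoping Analysis of Contextual Bandits\\ with User-Triggered Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main regret theorem of Agarwal, Gentile and Marinov for
contextual bandits with user-triggered supervision. Their explore-first algorithm enforces
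a constraint through a multiplicatively updated Lagrange multiplier. Summing the increments
of this multiplier controls the reward, and summing the increments of its logarithm controls
the constraint. No saddle point or no-regret theorem is needed. We obtain both original
bounds under the original hypotheses, after two small corrections to the algorithm's
Lagrangian. Examples show that the bounds fail if either correction is omitted.
\end{abstract}

\section{Introduction}

An autocomplete system that makes a bad suggestion usually finds out what a good one would
have been, because the user types it. Such corrections are more informative than a bandit
reward, but the user decides when they arrive. \citet{agm} model this as
\emph{Contextual Bandits with User-triggered Supervision} (CBUS). The learner maximizes
reward among the policies whose supervised loss is within $\epsilon$ of the smallest possible.

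Their main guarantee \citep[Theorem~2]{agm} concerns the algorithm \emph{Explore First, Blend
Optimally} (EFBO). It gives $T^{2/3}$ rates for both reward and constraint, and the dependence
on the number of actions improves when the two kinds of feedback agree. The only earlier proof
we know of is the original one. It invokes a no-regret guarantee, deduces that the averaged
iterates form an approximate saddle point, and extracts optimality and feasibility with a
complementary slackness lemma of \citet{fair}. An adapted lemma of \citet{zhang} then converts
blended regret into reward regret.

Our argument draws on two other lines of work, discussed in Appendix~\ref{app:related}. One
analyzes additive dual updates by following the multiplier itself \citep{nedic,neely}. The
other studies the linear multiplicative rule $w\leftarrow w(1+\eta g)$ in online learning
\citep{prod,ahk,sani}. Under this rule, the increment of the multiplier is $\eta$ times the
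penalty term in the Lagrangian, so the penalties telescope.

\paragraph{Our Contributions.}
\begin{enumerate}
\item \emph{A direct proof:} Two telescoping sums replace the no-regret theorem, the saddle
point and complementary slackness. The passage from blended regret to reward regret takes one
line. The only outside results used are the inequalities of Hoeffding and Bernstein.
\item \emph{The full guarantee:} We prove both bounds for every number of actions, finite
policy class, tolerance and degree of similarity. The proof also allows fewer iterations than
the original statement asks for.
\item \emph{Two corrections:} Read literally, the original algorithm does not satisfy its
theorem. The empirical constraint needs room for sampling error. When there are many actions
and policies, the reward estimates also need scaling to $[0,1]$. We make these changes and give
a counterexample for each omission.
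\end{enumerate}

\section{Problem Setting}

We recall the model and assumptions of \citet{agm}.

\subsection{The CBUS protocol}

There are $K\ge2$ actions and a finite class $\Pi$ of policies from contexts to $[K]$. Each of
$T$ rounds independently draws, from a fixed distribution, a context $x_t$, a preferred action
$\bar a_t$, and a reward $r_t(a)\in[0,1]$ for every action. The learner sees $x_t$, plays $a_t$
and receives $r_t=r_t(a_t)$. If the user overrides the action, this reward is zero and
$\bar a_t$ is disclosed. A known loss $\Delta$ with values in $[0,1]$ then determines
$\Delta_t(a)=\Delta(a,\bar a_t;x_t)$ for all $a$. Write
\[
R(\pi)=\E[r_t(\pi(x_t))],\qquad C(\pi)=\E[\Delta_t(\pi(x_t))],\qquad
C_{\min}=\min_{\pi\in\Pi}C(\pi).
\]
Every function on $\Pi$ is extended to distributions $Q$ over $\Pi$ by averaging. Given
$\epsilon>0$, let $\pi^*$ maximize $R(\pi)$ over the $\pi\in\Pi$ with
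$C(\pi)\le C_{\min}+\epsilon$. The two regrets are
\[
\reg_r(Q)=R(\pi^*)-R(Q),\qquad \reg_c(Q)=C(Q)-C(\pi^*).
\]

\subsection{Revealing action and similarity}

\begin{assumption}[Revealing action]\label{assm:reveal}
Playing a known action $a_0$ always discloses $\bar a_t$.
\end{assumption}

Agreement between the two signals is measured by a condition that goes back to \citet{zhang}.
Its parameters are unknown to the learner.

\begin{definition}\label{def:sim}
For $\alpha,\dfrak\ge0$, the constraint is $(\alpha,\dfrak)$-similar to the reward if
$\reg_c(\pi)\ge\alpha\,\reg_r(\pi)-\dfrak$ for all $\pi\in\Pi$.
\end{definition}

By averaging, the same inequality then holds for every $Q$.

\section{The Algorithm and Its Guarantee}

We first specify the algorithm completely, and then state the theorem. Throughout, $n=T_0$ is
the length of an exploration block, with $2\le n\le T/4$, and $L=\log(4|\Pi|n)$.

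\subsection{The EFBO algorithm}\label{sec:alg}

EFBO explores during four consecutive blocks $I_1,\dots,I_4$ of $n$ rounds. It plays uniformly
random actions in $I_1$ and $I_4$, and plays $a_0$ in $I_2$ and $I_3$. With
$Y_t(\pi)=Kr_t\mathbf 1\{\pi(x_t)=a_t\}$ and a blending weight $\mu\in[0,1]$, its estimates are
\begin{align*}
\hat R_\mu(\pi)&=\frac\mu n\sum_{t\in I_1}Y_t(\pi)
   +\frac{1-\mu}n\sum_{t\in I_3}\bigl(1-\Delta_t(\pi(x_t))\bigr),
&\widetilde R(\pi)&=\frac1n\sum_{t\in I_4}Y_t(\pi),\\
\hat C(\pi)&=\frac1n\sum_{t\in I_2}\Delta_t(\pi(x_t)),
&\regh_c(\pi)&=\hat C(\pi)-\min_{\pi'\in\Pi}\hat C(\pi').
\end{align*}
Algorithm~\ref{alg:efbo} trains one candidate for each $\mu$ in a finite set
$\cM\subseteq[0,1]$ and selects among them using the last block. It uses the step size,
threshold and scale
\begin{equation}\label{eq:params}
\eta=\max\Bigl\{\frac1B,\frac1{2\sqrt n}\Bigr\},\qquad
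\tau=\min\{1,\epsilon+w\},\qquad
\rho_\mu=\max\Bigl\{1,\max_{\pi}\hat R_\mu(\pi)\Bigr\},
\end{equation}
where $w=\sqrt{2L/n}$.

\begin{algorithm}[h]
\caption{EFBO \citep{agm}, with the choices in \eqref{eq:params}}\label{alg:efbo}
\begin{algorithmic}[1]
\REQUIRE block length $n=T_0$, cap $B$, number of iterations $S$, weights $\cM$
\STATE Explore for $4n$ rounds, form the estimates, and set $g=\regh_c-\tau$
\FOR{$\mu\in\cM$}
\STATE Set $f=\hat R_\mu/\rho_\mu$ and $\lambda_1=1/B$
\FOR{$s=1,\dots,S$}
\STATE $Q_s\in\argmax_Q\,\{f(Q)-\lambda_s g(Q)\}$
\STATE $\lambda_{s+1}=\min\{B,\ \lambda_s(1+\eta g(Q_s))\}$
\ENDFOR
\STATE $\hat Q_\mu=\frac1S\sum_{s=1}^S Q_s$
\ENDFOR
\STATE Play $\hat Q_{\hat\mu}$ from now on, where
$\hat\mu\in\argmax_{\mu\in\cM}\widetilde R(\hat Q_\mu)$
\end{algorithmic}
\end{algorithm}

The exploration, estimates, initial multiplier, cap, averaging and selection rule are those of
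\citet{agm}. Their pseudo-code calls for a clipped multiplicative weights step, and neither it
nor their theorem fixes the formula or the step size. We use the linear form of \citet{ahk},
with the $\eta$ above in place of the value $1/\sqrt{SB}$ mentioned in their proof.

The two corrections are $\tau$ and $\rho_\mu$. The original threshold is $\epsilon$ in the text
and $0$ in the displayed Lagrangian; we add the sampling error $w$ to $\epsilon$, as
\citet{fair} do. The original scale is $\rho_\mu=1$; ours differs from it only when some
estimate exceeds $1$, and costs one more maximization over $\Pi$ for each $\mu$. The theorem
below covers both scales.

\subsection{Regret guarantee}\label{sec:regret}

Let $b_\mu=\mu K+1-\mu$, and let
\[
V_\mu=2\sqrt{2n\bigl(\mu^2K+(1-\mu)^2\bigr)L}+b_\mu L ,
\]
which is the quantity $V_{T_0}(\mu,1)$ of \citet{agm}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assm:reveal} holds and that the constraint is
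$(\alpha,\dfrak)$-similar to the reward. With $B=T/T_0$ and $S=\Omega(BT_0)$, or even just
$S=\Omega(T_0\log B)$, Algorithm~\ref{alg:efbo} satisfies
\begin{align}
\E[\reg_r(\hat Q_{\hat\mu})]&\le O\left(\sqrt{\frac{K\log(T_0|\cM|)}{T_0}}
 +\min_{\mu\in\cM}\frac{2V_\mu/T_0+(1-\mu)\dfrak}{\mu+\alpha(1-\mu)}+\frac{T_0}T\right),
 \label{eq:reward}\\
\E[\reg_c(\hat Q_{\hat\mu})]&\le\epsilon
 +O\left(\sqrt{\frac{\log(T_0|\Pi|)}{T_0}}+\frac{T_0}T\right).\label{eq:constraint}
\end{align}
With $\rho_\mu=1$ instead, \eqref{eq:reward} still holds, and \eqref{eq:constraint} holds with
an additional term $O(KL/T)$. This term is absorbed whenever $KL=O(T_0)$.
\end{theorem}

The hidden constants depend only on the constant in the lower bound on $S$, and a ratio with
zero denominator is read as $+\infty$. The proof is in Appendix~\ref{app:main}. It also gives
both bounds with probability at least $1-2/T_0$.

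\paragraph{Cumulative regret.} Exploration adds at most $4T_0$ to each cumulative regret. For
fixed $K$, $\Pi$ and $\cM\ni1$, the choice $T_0=\Theta(T^{2/3})$ therefore gives
$\widetilde O(T^{2/3})$ for the reward and $\epsilon T+\widetilde O(T^{2/3})$ for the constraint.

\paragraph{Why we avoid the saddle point.} An approximate saddle point uses a single error
parameter for all multipliers in $[0,B]$. The original proof uses an error of order
$\sqrt{B/S}$ without deriving it. The standard guarantee \citep[Theorem~1]{fair} has order
$B/\sqrt S$. For $T_0=T^{2/3}$ and $S=BT_0$ this is $T^{-1/6}$, while the target is about
$T^{-1/3}$. Treating reward and constraint separately removes the difficulty: our optimization
error in $f$ is at most $1/S$, whatever the cap.

\subsection{The need for the corrections}\label{sec:need}

The following result explains why Theorem~\ref{thm:main} is not stated for the uncorrected
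algorithm. It plays no part in the proof of the theorem.

\begin{proposition}\label{prop:need}
Let $B=T/T_0$ and $S=\Omega(BT_0)$.
\begin{enumerate}
\item[(a)] With $\tau\in\{0,\epsilon\}$, the bound \eqref{eq:reward} fails on a sequence of
instances, for either scale. It also fails if the inner loop is replaced by an exact solution of
$\max_Q\min_{\lambda\in[0,B]}\{f(Q)-\lambda g(Q)\}$.
\item[(b)] With $\rho_\mu=1$, the bound \eqref{eq:constraint} fails on a sequence of instances
with growing $K$ and $|\Pi|$, for every threshold and every rule for choosing
$\lambda_s\in[0,B]$.
\end{enumerate}
\end{proposition}

In (a), sampling noise makes $\pi^*$ look infeasible. In (b), an overfitted reward estimate
outweighs the largest allowed penalty. The instances are given in Appendix~\ref{app:need}.

\section{Discussion}

The guarantee for EFBO follows from one deterministic lemma about a scalar recursion and three
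standard deviation bounds. The lemma requires no strictly feasible policy and makes no
reference to bandits, so it applies to other oracle-based learning problems with one
constraint. We have not revisited the lower bound or the Exp4-based results of \citet{agm}.
Those algorithms maintain explicit sets of nearly feasible policies, and it would be interesting
to know whether a single multiplier can replace these sets.

\appendix

\section{Related work}\label{app:related}

The model, the algorithm and the form of the bounds are due to \citet{agm}. We keep their
statistical outline, which is uniform concentration followed by validation on fresh data.
Blending, similarity and the denominator in \eqref{eq:reward} originate with \citet{zhang}. The
saddle-point analysis that we replace follows \citet{fs} and \citet{fair}.

Bounding the average violation by the growth of the multiplier is standard for additive dual
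updates. \citet{nedic} control that growth through Slater's condition. \citet{neely}, whose
argument is the closest to ours, uses a quadratic potential and an optimal Lagrange multiplier.
Potential arguments without Slater's condition are developed for online problems by
\citet{sinha} and \citet{yu}. Lemma~\ref{lem:tel} is an argument of this kind for the clipped
multiplicative update in EFBO.

The inequality $\log(1+u)\ge u-u^2$ is the usual tool for the linear multiplicative rule
\citep{prod,ahk}. That this rule can have constant regret against one distinguished comparator
is known from \citet{evendar} and \citet{sani}. In our case the comparator is $\lambda=0$, and
the first half of Lemma~\ref{lem:tel} is the betting principle that one cannot lose more than
the initial wealth \citep{coin}. What we add is the observation that these elementary facts,
combined with best responses, give the whole optimization analysis of EFBO.

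\section{Proofs from Section~\ref{sec:regret}}\label{app:main}

\begin{lemma}\label{lem:tel}
Let $f:\Pi\to[0,F]$, $g:\Pi\to[-1,1]$, $B\ge1$ and $0<\eta\le1/2$. Run the inner loop of
Algorithm~\ref{alg:efbo} from $\lambda_1=1/B$, and let $\hat Q=\frac1S\sum_sQ_s$. If
$\pi\in\Pi$ satisfies $g(\pi)\le0$, then
\[
f(\pi)-f(\hat Q)\le\frac1{\eta BS}
\qquad\text{and}\qquad
g(\hat Q)\le\frac{2\log B}{\eta S}+\eta\|g\|_\infty^2+\frac{2F}B .
\]
\end{lemma}

\begin{proof}
Write $g_s=g(Q_s)$, and note that $0<\lambda_s\le B$ for all $s$. Since $Q_s$ is a best
response and $g(\pi)\le0$,
\begin{equation}\label{eq:br}
\lambda_sg_s\le f(Q_s)-f(\pi).
\end{equation}
Hence $\lambda_{s+1}-\lambda_s\le\eta\lambda_sg_s\le\eta(f(Q_s)-f(\pi))$. Summing over $s$ gives
$-1/B\le\eta S(f(\hat Q)-f(\pi))$, which is the first claim.

For the second claim, we check that every step satisfies
\[
g_s\le\frac1\eta\log\frac{\lambda_{s+1}}{\lambda_s}+\eta g_s^2+\frac{2F}B .
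\]
If the step is not clipped, this follows from $u\le\log(1+u)+u^2$ at
$u=\eta g_s\in[-\frac12,\frac12]$. If it is clipped, the logarithm is nonnegative and
$\lambda_s\ge B/2$, so \eqref{eq:br} gives $g_s\le2F/B$. Now average over $s$ and use
$\lambda_{S+1}/\lambda_1\le B^2$.
\end{proof}

We use two standard inequalities \citep[Chapter~2]{blm}. Let $X_1,\dots,X_m\in[0,b]$ be
independent, with $\sum_i\E X_i^2\le v$, and let $u>0$. Then $|\sum_i(X_i-\E X_i)|$ is at most
$b\sqrt{mu/2}$ with probability at least $1-2e^{-u}$ (Hoeffding). It is at most
$\sqrt{2vu}+bu$ with probability at least $1-2e^{-u}$ (Bernstein).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $B\ge4$, so $\eta\le1/2$ and $1\le\log B\le B$. Under either condition on $S$, there is
a constant $c\in(0,1]$ with $S\ge cn\log B$. Fix a $\mu\in\cM$ attaining the minimum in
\eqref{eq:reward}; it does not depend on the data. Put $R_\mu=\mu R+(1-\mu)(1-C)$ and
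$z=K\log(4|\cM|n)/n$.

\medskip\noindent\textbf{Deviations.}
For a fixed $Q$ and $t\in I_1\cup I_4$, the variable $Y_t(Q)$ lies in $[0,K]$ and has mean
$R(Q)\le1$, so its second moment is at most $K$. By union bounds, each of the following fails
with probability at most $1/(2n)$:
\begin{align}
|\hat C(\pi)-C(\pi)|&\le w/2&&\text{for all }\pi\in\Pi,\label{eq:e1}\\
|\hat R_\mu(\pi)-R_\mu(\pi)|&\le V_\mu/n&&\text{for all }\pi\in\Pi,\label{eq:e2}\\
|\widetilde R(\hat Q_\nu)-R(\hat Q_\nu)|&\le\sqrt{2z}+z&&\text{for all }\nu\in\cM.\label{eq:e3}
\end{align}
Here \eqref{eq:e1} is Hoeffding with $u=L$. Next, \eqref{eq:e2} is Bernstein for the $2n$
summands of $n\hat R_\mu(\pi)$, with $b=b_\mu$, $v=n(\mu^2K+(1-\mu)^2)$ and $u=L$. Finally,
\eqref{eq:e3} is Bernstein conditional on the first three blocks, with $b=K$, $v=nK$ and
$u=\log(4|\cM|n)$. Assume that all three hold. The first two extend to distributions by
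averaging.

\medskip\noindent\textbf{Constraint.}
By \eqref{eq:e1}, $\regh_c(Q)$ is within $w$ of $C(Q)-C_{\min}$ for every $Q$. As
$\regh_c\le1$, this gives $g(\pi^*)\le0$. So Lemma~\ref{lem:tel} applies to every candidate,
with $\pi=\pi^*$ and $F=1$. Using $\frac1{2\sqrt n}\le\eta\le\frac1{2\sqrt n}+\frac1B$, we get
\begin{equation}\label{eq:c}
\reg_c(\hat Q_{\hat\mu})\le C(\hat Q_{\hat\mu})-C_{\min}\le\tau+w+g(\hat Q_{\hat\mu})
\le\epsilon+2w+\frac5{c\sqrt n}+\frac{1+2F}B .
\end{equation}

\medskip\noindent\textbf{Reward.}
Since $\eta B\ge1$ and $\rho_\mu\le b_\mu\le V_\mu$, Lemma~\ref{lem:tel} also gives
$\hat R_\mu(\pi^*)-\hat R_\mu(\hat Q_\mu)\le\rho_\mu/S\le V_\mu/(cn)$. By similarity and then
\eqref{eq:e2},
\begin{align*}
\bigl(\mu+\alpha(1-\mu)\bigr)\reg_r(\hat Q_\mu)-(1-\mu)\dfrak
&\le\mu\,\reg_r(\hat Q_\mu)+(1-\mu)\reg_c(\hat Q_\mu)\\
&=R_\mu(\pi^*)-R_\mu(\hat Q_\mu)\le(2+1/c)V_\mu/n .
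\end{align*}
By \eqref{eq:e3} and the choice of $\hat\mu$, we have
$R(\hat Q_\mu)-R(\hat Q_{\hat\mu})\le\min\{1,2\sqrt{2z}+2z\}\le5\sqrt z$. Therefore
\begin{equation}\label{eq:r}
\reg_r(\hat Q_{\hat\mu})\le5\sqrt z+\frac{(2+1/c)V_\mu/n+(1-\mu)\dfrak}{\mu+\alpha(1-\mu)} .
\end{equation}
Both regrets are always at most $1$, so the failure events add at most $3/(2n)$ to each
expectation. Thus \eqref{eq:r} and \eqref{eq:c} imply \eqref{eq:reward} and
\eqref{eq:constraint}.

\medskip\noindent\textbf{The scale $\rho_\mu=1$.}
Only the value of $F$ changes. Outside a further event of probability at most $1/(2n)$, the
bound \eqref{eq:e2} also holds for the weight $1$. Every $\hat R_\nu$ is a convex combination of
$\hat R_1$ and $\hat R_0\le1$, so we may take $F=1+V_1/n\le3+2KL/n$. The last term of
\eqref{eq:c} is then at most $7T_0/T+4KL/T$.
\end{proof}

\section{Proofs from Section~\ref{sec:need}}\label{app:need}

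\begin{proof}[Proof of Proposition~\ref{prop:need}]
Both constructions use $\cM=\{1\}$ and $\Delta(a,a';x)=\mathbf 1\{a\ne a'\}$. In both,
$\reg_c\ge0$, so similarity holds with $\alpha=\dfrak=1$. We write $\hat Q$ for the output.

\medskip\noindent\textbf{(a) The threshold.}
Take one context, two actions and the two constant policies $\pi_1,\pi_2$. Action $1$ has reward
$1$. Action $2$ is revealing and has reward $0$. Let $\bar a_t$ be uniform on $\{1,2\}$, and set
$\epsilon=1/n$ and $T=n^2$, so that $B=n$. Both policies have loss $1/2$, hence $\pi^*=\pi_1$.
The right side of \eqref{eq:reward} is $O(\sqrt{\log(n)/n})$.

The difference $Z=\hat C(\pi_1)-\hat C(\pi_2)$ is an average of $n$ independent uniform signs.
By the central limit theorem, the event $1\le\sqrt nZ\le2$ has probability at least $1/8$ for
large $n$. On this event, $g(\pi_2)=-\tau\le0$ and $\|g\|_\infty^2\le4/n$. Also $0\le f\le2$ for
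either scale. Since $S=\Omega(n^2)$, Lemma~\ref{lem:tel} gives $g(\hat Q)=O(1/n)$. The same
holds for an exact max-min solution, because comparison with $\pi_2$ shows that
$f(\hat Q)-Bg(\hat Q)\ge0$. In both cases
\[
Z\,\hat Q(\pi_1)=\regh_c(\hat Q)=g(\hat Q)+\tau=O(1/n),
\]
so $\hat Q(\pi_1)=O(n^{-1/2})$ on the event. As $\reg_r(\hat Q)=1-\hat Q(\pi_1)$ is never
negative, $\E[\reg_r(\hat Q)]\ge1/8-o(1)$.

\medskip\noindent\textbf{(b) The scale.}
For an integer $k\ge4$, set $K=k^3$, $n=k^4$, $T=k^5$ and $\epsilon=1/2$, so that $B=k$.
Contexts are uniform on $[K]$. Action $1$ is revealing, has reward $0$, and always equals
$\bar a_t$. All other actions have reward $1$. Let $\Pi$ consist of the constant policy
$\pi_0\equiv1$ and all maps $[K]\to\{2,\dots,K\}$. Then $\pi^*=\pi_0$, and every other policy has
$\reg_c=\regh_c=1$. The right side of \eqref{eq:constraint} is $1/2+O(\sqrt{\log(k)/k})$.

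With probability at least $1-Ke^{-n/(2K)}=1-o(1)$, every context appears in $I_1$ together with
an action other than $1$. A policy that copies one such action for each context has
$\hat R_1\ge K^2/n=k^2>B$. For every $\lambda\in[0,B]$, the function
$\hat R_1-\lambda\regh_c$ is then positive at this policy and zero at $\pi_0$. The threshold
only shifts this function by a constant, so no best response puts mass on $\pi_0$. Hence
$\E[\reg_c(\hat Q)]=1-o(1)$.
\end{proof}

\end{document}
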